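# Linear regression with mixed case interval censored data: efficient estimation and a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when each response is inspected finitely many times, at recorded times that have densities given the covariates. Under a nondegeneracy condition, we construct an estimator that attains the semiparametric information bound if the error density is bounded, is locally bounded away from zero, and makes the model Hellinger-Lipschitz in the regression parameter. The inspection times need not be bounded, separated or smoothly distributed. For bounded covariates and inspections in a compact window, with finite expected number, the bound can be attained regularly over Hölder classes of positive densities for every such design if and only if the Hölder exponent is at least 1/2. Two inspections suffice for the failure below 1/2. With one inspection there is no threshold.

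## 1. Introduction

Let the responses satisfy

$$Y_i=\beta^\top Z_i+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where $\beta\in\mathbb R^d$ and the error distribution $F$ are unknown. A subject is inspected at times $T_1<\dots<T_K$, with $1\le K<\infty$ random. Put $T_0=-\infty$ and $T_{K+1}=\infty$. The data are $n$ independent copies of

$$X=(W,J),\qquad W=(Z,K,T_1,\dots,T_K),\qquad T_J<Y\le T_{J+1}. \tag{1.2}$$

The design $W$ has an unknown law and is independent of $\varepsilon$. This is mixed case interval censoring [Schick and Yu (2000)], which describes follow-up by scheduled examinations. Case 1 (current status data) is $K\equiv1$, and Case 2 is $K\equiv2$.

In Case 1 the information bound is due to Cosslett (1987), and Klein and Spady (1993) attained it under strong smoothness conditions. Li and Zhang (1998, Theorem 2.3) attained it with bounded covariates, a Hölder density of the inspection time, and a bounded continuous error density satisfying a weighted continuity condition. Murphy, van der Vaart and Wellner (1999) used penalized likelihood with three times differentiable nuisance functions. Groeneboom and Hendrickx (2018) came arbitrarily close to the bound with truncated scores, also under smoothness conditions.

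With several inspections the efficient score has in general no closed form. Estimators for (1.1) were proposed by Rabinowitz, Tsiatis and Aragon (1995), Tian and Cai (2006) and Guan (2019). The efficient estimator of Gao, Zeng and Lin (2017) and the rank estimators of Choi, Choi and Bandyopadhyay (2025) require some responses to be observed exactly. Zeng, Mao and Lin (2016) proved efficiency under (1.2) in transformation models, where $\beta$ is not an argument of the unknown function. They assume that the inspection times are separated.

Our main result, Theorem 2.2, extends the efficiency theorem of Li and Zhang to (1.2) under conditions (C1)–(C3) below. These impose no smoothness, separation or boundedness on the inspection times, and no regularity on a least favorable direction. Theorem 2.3 shows that a second inspection changes the problem. For designs in a compact window, our estimator is regular and efficient over Hölder classes of order 1/2. For smaller orders there are Case 2 designs at which every estimator misses the bound, in the local minimax sense, by a prescribed factor. To our knowledge both results are new. Theorem 2.4 recovers efficiency in Case 1 from a subset of Li and Zhang's assumptions.

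## 2. Estimation of β

We give an initial estimator, then the efficient estimator, and then the threshold. Proofs are in Sections 3–6.

Let $U_k=T_k-\beta^\top Z$ and $\delta_k=I\{Y\le T_k\}$. For each subject draw an index $\kappa$ uniformly from $\{1,\dots,K\}$, and set $(\delta^*,T^*,U)=(\delta_\kappa,T_\kappa,U_\kappa)$. Let $Z^\circ$ be a conditionally independent copy of $Z$ given $U$.

Let $\mathcal H$ be the class of nondecreasing Lipschitz functions $H:\mathbb R\to[0,1]$, and let $L(H)$ be the Lipschitz constant. We always put $H(-\infty)=0$ and $H(\infty)=1$, so any missing mass sits at $\pm\infty$. Define

$$p_j(b,H)=H(T_{j+1}-b^\top Z)-H(T_j-b^\top Z),\qquad p_j=p_j(\beta,F),\qquad 0\le j\le K,$$

$$M(W;b_0,H)=\sup_{b\ne b_0}\frac{\|\sqrt{p(b,H)}-\sqrt{p(b_0,H)}\|}{\|b-b_0\|}.$$

Norms are Euclidean and square roots are taken coordinatewise. Our conditions are the following.

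**(C1)** $F$ has a bounded density $f=F'$, $U$ has a conditional density $g(u|z)$ given $Z=z$, and $P\{f(U)>0,\ \theta^\top Z\ne\theta^\top Z^\circ\}>0$ for all $\theta\neq0$.

**(C2)** $EM^2(W;\beta,F)<\infty$.

**(C3)** Either $K\equiv1$, or $f$ is essentially bounded away from zero on compact subsets of $\{0<F<1\}$.

### 2.1. An initial estimator

Let $\pi(z)=(1+\|z\|)^{-2}$ and $\pi_i=\pi(Z_i)$. Divide the line into bins $Q$ of length $n^{-1/2}$. For given $b$, write $i\in Q$ if $T_i^*-b^\top Z_i\in Q$, and let $N_Q$ count these indices. Define

$$\xi_n(b)=\frac1n\sum_{Q:N_Q>0}\frac1{N_Q}\sum_{i,j\in Q}\pi_i\pi_j(Z_i-Z_j)(\delta_i^*-\delta_j^*),$$

$$D_n(b,H)=\int\Big|\frac1n\sum_i\pi_i\{\delta_i^*-H(T_i^*-b^\top Z_i)\}I\{(T_i^*,Z_i)\le v\}\Big|\,\nu(dv),$$

where $\nu$ is the standard normal law on $\mathbb R^{d+1}$. The statistic $\xi_n$ is a binned version of Li and Zhang's conditional covariance statistic. Let $(\tilde\beta_n,\tilde H_n)$ minimize

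$$\|\xi_n(b)\|+D_n(b,H)+n^{-1/2}\{\|b\|+L(H)\},\qquad b\in n^{-1/2}\mathbb Z^d,\ H\in\mathcal H. \tag{2.1}$$

**Theorem 2.1.** *Under (C1), $\tilde\beta_n-\beta=O_P(n^{-1/2})$.*

### 2.2. Efficient estimation

Write $\Delta_jh=h(U_{j+1})-h(U_j)$ and put $f(\pm\infty)=0$. The scores for $\beta$ and $F$ are

$$s=-\frac{Z\,\Delta_Jf}{p_J},\qquad s_\varphi=\frac{\Delta_J(\varphi\circ F)}{p_J}=E[\varphi'(F(\varepsilon))\mid X],$$

where $\varphi$ ranges over $C^2[0,1]$ with $\varphi(0)=\varphi(1)=0$. For unit $\theta$ we have $E[(\theta^\top s)^2|W]\le4M^2(W;\beta,F)$, so $s\in L_2(P)$ under (C2).

Let $\mathcal T$ be the closure of $\{s_\varphi\}$ in $L_2(P)$. The efficient score $\rho_*$ is $s$ minus its projection on $\mathcal T$, and the information is $I_*=E\rho_*\rho_*^\top$ [Bickel, Klaassen, Ritov and Wellner (1993)]. In Case 1 this gives Cosslett's formula

$$\rho_*=-\frac{f(U)\{Z-E(Z|U)\}}{F(U)\{1-F(U)\}}\{\delta_1-F(U)\}. \tag{2.2}$$

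Split the sample into two halves. Compute $\tilde\beta$ and the discrepancy $\tilde D$ of Section 2.1 from one half, called the pilot. Denote the other half by $X_1,\dots,X_N$, with cell probabilities $p_{ij}(b,H)$. Set

$$M_N^2(b_0,H)=N^{-1}\sum_{i\le N}M^2(W_i;b_0,H),$$

$$\mathcal A=\{(b_0,H):\|b_0-\tilde\beta\|\le n^{-1/4},\ \tilde D(b_0,H)\le n^{-1/4}\},\qquad \hat R=1+\inf_{\mathcal A}(L+M_N),$$

$$\Theta=\{(b,b_0,H):\|b-\tilde\beta\|\le n^{-1/4},\ (b_0,H)\in\mathcal A,\ L(H)+M_N(b_0,H)\le\hat R\}.$$

For an array $\psi=(\psi_{ij}:i\le N,\ 0\le j\le K_i)$ of vectors in $\mathbb R^d$, let

$$B(\psi;b,H)=\frac1N\sum_{i,j}\psi_{ij}p_{ij}(b,H),\qquad V(\psi;b,H)=\frac1N\sum_{i,j}\|\psi_{ij}\|^2p_{ij}(b,H),$$

$$\sigma^2(\psi)=\sup_\Theta V(\psi;b,H),\qquad \tau(\psi)=\sup_\Theta\frac{\|\tilde\beta+B(\psi;b,H)-b\|}{\|b-\tilde\beta\|+\|b_0-\tilde\beta\|+n^{-1/2}}.$$

These quantities control the conditional variance and bias of $\tilde\beta+N^{-1}\sum_i\psi_{iJ_i}$. Choose $\hat\psi$ to minimize, up to $1/n$,

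$$\frac{\sigma^2(\psi)}{1-3\tau(\psi)}\qquad\text{subject to }\tau(\psi)<1/3. \tag{2.3}$$

For measurability, take the first such array in an enumeration of the rational arrays. Put $\hat\psi=0$ if $\Theta$ is empty or the constraint cannot be met. Form $\tilde\beta+N^{-1}\sum_i\hat\psi_{iJ_i}$, repeat with the halves interchanged, and let $\hat\beta_n$ be the average of the two results.

A *local alternative* is a sequence $(b_n,F_n)$ with $b_n=\beta+O(n^{-1/2})$ such that, with the law of $W$ unchanged, the laws of the sample are contiguous to those under $(\beta,F)$.

**Theorem 2.2.** *Suppose (C1)–(C3) hold.*

*(i) The matrix $I_*$ is finite and positive definite, and*

$$\sqrt n(\hat\beta_n-\beta)=I_*^{-1}n^{-1/2}\sum_{i=1}^n\rho_*(X_i)+o_P(1)\to_{\mathcal D}N(0,I_*^{-1}). \tag{2.4}$$

*(ii) Under every local alternative with $\limsup_n\{L(F_n)+EM^2(W;b_n,F_n)\}<\infty$,*

$$\sqrt n(\hat\beta_n-b_n)\to_{\mathcal D}N(0,I_*^{-1}). \tag{2.5}$$

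### 2.3. The smoothness threshold

For $0<\alpha\le1$, let $\mathcal F_\alpha(C)$ consist of the distribution functions whose densities satisfy

$$f\le C,\qquad |f(u)-f(v)|\le C|u-v|^\alpha,\qquad f\ge1/C\ \text{ on }[-2,2].$$

A *window design* is one satisfying (C1) with $\|Z\|\le1$, $\max_k|U_k|\le1$ and $EK<\infty$.

**Theorem 2.3.** *(i) Consider a window design and $F\in\mathcal F_\alpha(C)$. If $\alpha\ge1/2$, or if $K\equiv1$, then (2.4) holds, and (2.5) holds under every local alternative with $F_n\in\mathcal F_\alpha(C)$.*

*(ii) Let $x<\infty$. There are a Case 2 window design with $Z\in\{0,1\}$ and jointly continuous inspection times, a smooth $F\in\mathcal F_1(C)$ for some $C$, and a local alternative $(b_n,F_n)$ with the following properties. Conditions (C1)–(C3) hold. The densities $f_n$ converge to $f$ in the Hölder norm of every order $\alpha<1/2$. Every estimator sequence $\check\beta_n$, even one that uses the law of $W$, satisfies*

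$$\limsup_{n\to\infty}\ \max_{(b,H)\in\{(\beta,F),(b_n,F_n)\}}P_{b,H}\big\{\sqrt{nI_*}\,|\check\beta_n-b|\ge x\big\}\ge0.3.$$

Taking $x=2$ shows that the conclusion of (i) fails for every estimator when $\alpha<1/2$.

### 2.4. Remarks

Suppose that $f$ has finite Fisher information for location, $I(f)$, and that $E\|Z\|^2<\infty$. Grouping decreases Hellinger distance, so $M(W;\beta,F)\le\|Z\|I(f)^{1/2}/2$. Hence (C2) holds for every inspection scheme, without any moment condition on $K$. The density is then bounded and continuous, so (C3) holds if $f>0$ on $\{0<F<1\}$. The last part of (C1) then says that $E\{f(U)\operatorname{Cov}(Z|U)\}$ is nonsingular.

Theorem 2.3(ii) concerns regular attainment of the bound. Pointwise efficiency at $(\beta,F)$ still holds in that example, by Theorem 2.2(i). The design density in the example is unbounded.

The assumptions of Li and Zhang allow $I_*$ to be finite while $s\notin L_2(P)$, which (C2) excludes. The next result covers this situation. It keeps their condition (2.6). It does not need their conditions (2.19) and (2.20), continuity of $f$, or a given initial estimator.

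**Theorem 2.4.** *Let $K\equiv1$. Suppose that $Z$, $f$ and $g$ are bounded, and that $g(\cdot|z)$ is Hölder of some order $0<\alpha\le1$, uniformly in $z$. Suppose that the matrix $I_*$ given by (2.2) is finite and positive definite. Then (2.4) holds for the estimator defined with $M_N$ replaced by zero.*

Choosing weights by worst case bias and variance is the minimax linear method of Donoho (1994) and Juditsky and Nemirovski (2009). Hirshberg and Wager (2021) showed that this method gives efficiency for linear functionals of a regression function without smoothness of the optimal weights. Our comparison with oracle weights follows their idea. The additional difficulties here are that $\beta$ enters the argument of $F$ and that cells may be arbitrarily short. Sample splitting is as in Schick (1986).

Unattainable information bounds in other models go back to Ritov and Bickel (1990). Our example uses a function of finite energy that cannot be approximated by smooth ones, as in the Lavrentiev phenomenon [Zhikov (1998)].

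Our results are about attainability, and we give no fast algorithm for (2.3). The estimator uses the whole inspection schedule, including times after the event.

## 3. Proof of Theorem 2.1

Give $\mathcal H$ the topology of locally uniform convergence. Then $L$ is lower semicontinuous and the sets $\{(b,H):\|b\|+L(H)\le R\}$ are compact. Put

$$\operatorname{dist}(b,H)=\|b-\beta\|+E|H(U)-F(U)|.$$

**Lemma 3.1.** *Under (C1), for all $R<\infty$ and $x_n\to0$,*

$$\sup\{\operatorname{dist}(b,H):\|b\|+L(H)\le R,\ D_n(b,H)\le x_n\}=o_P(1).$$

**Proof.** For fixed $v$, the summands in $D_n$ are bounded and continuous on a compact parameter set, so they obey a uniform law of large numbers. Integrating in $v$ shows that $D_n$ converges uniformly in probability to its continuous population version $D$. By compactness it suffices to show that $D(b,H)=0$ implies $\operatorname{dist}(b,H)=0$.

Let $\eta=b-\beta$. If $D(b,H)=0$, then almost surely

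$$H(U-\eta^\top Z)=F(U)=H(U-\eta^\top Z^\circ).$$

On $\{\eta^\top Z\ne\eta^\top Z^\circ\}$, therefore, $F(U)$ is one of the countably many values that $H$ takes on a nondegenerate interval. Each level set of $F$ contains at most one point with $F'>0$, and $U$ has no atoms. Thus (C1) forces $\eta=0$, and then $H(U)=F(U)$ almost surely. □

**Proof of Theorem 2.1.** Write $a=n^{-1/2}$ and $b=\beta+t\theta$, with $\|\theta\|=1$ and $t\geq0$. Let $[u]$ be the left endpoint of the bin containing $u$. Let $\bar g(u|z)$ be the average of $g(\cdot+t\theta^\top z|z)$ over that bin, and let $\bar g(u)=E\bar g(u|Z)$. Define

$$\gamma(u,z,z')=\pi(z)\pi(z')\,\theta^\top(z-z')\{F([u]+t\theta^\top z)-F([u]+t\theta^\top z')\}\ge0.$$

In the conditional mean of $\delta_i^*$, replace $T_i^*-b^\top Z_i$ by the left endpoint of its bin. This changes $E\xi_n(b)$ by at most $L(F)a$. It follows that $\|E\xi_n(b)\|\le L(F)(a+t)$. Conditioning on the bin counts and using $E(N_Q-1)_+\ge(EN_Q-1)_+$, we also get

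$$\theta^\top E\xi_n(b)\ge\int\frac{(\bar g(u)-a)_+}{\bar g(u)^2}\iint\gamma(u,z,z')\,\bar g(u|z)\bar g(u|z')\,P_Z(dz)P_Z(dz')\,du-L(F)a.$$

Consider any sequence with $t\to0$, $a/t\to0$ and $\theta\to\theta_0$. Then $\bar g\to g$ in $L_1(du\times P_Z)$. Along a subsequence, both the conditional and the marginal densities converge almost everywhere. At differentiability points of $F$,

$$\gamma/t\to\pi(z)\pi(z')f(u)\{\theta_0^\top(z-z')\}^2.$$

Fatou's lemma and (C1) give, along this subsequence,

$$\liminf t^{-1}\theta^\top E\xi_n(b)\ge E\big[f(U)\pi(Z)\pi(Z^\circ)\{\theta_0^\top(Z-Z^\circ)\}^2\big]>0.$$

Hence there is $c>0$ such that $\|E\xi_n(b)\|\ge ct$ whenever $a/c\le t\le c$.

Adding a point to a bin changes its contribution to $n\xi_n$ by at most 3 in norm. So replacing one observation changes $\xi_n$ by at most $6/n$. The bounded differences inequality [McDiarmid (1989)], applied in the direction of $E\xi_n(b)$, gives

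$$P\{\|\xi_n(b)\|\le ct/2\}\le\exp(-nc^2t^2/72),\qquad a/c\le t\le c. \tag{3.1}$$

The sum of these bounds over the lattice points with $t\ge Aa$ tends to zero as $A\to\infty$, uniformly in $n$.

Finally, $ED_n(\beta,F)\le a$ and $D_n(b,F)\le D_n(\beta,F)+L(F)t$. So (2.1) is $O_P(a)$ at $H=F$ and the lattice point nearest to $\beta$. Therefore $\|\tilde\beta_n\|+L(\tilde H_n)=O_P(1)$, while $\xi_n(\tilde\beta_n)$ and $D_n(\tilde\beta_n,\tilde H_n)$ are $O_P(a)$. Lemma 3.1 gives consistency, and (3.1) gives the rate. □

## 4. Proof of Theorem 2.2

### 4.1. Four lemmas

Assume (C1)–(C3). The lemmas below are proved in Section 4.3. Let

$$R_*=\inf\big\{L(H)+\{EM^2(W;\beta,H)\}^{1/2}:H\in\mathcal H,\ H(U)=F(U)\text{ a.s.}\big\}<\infty.$$

**Lemma 4.1.** *$\hat R\to1+R_*$ in probability.*

Fix a function $F_*$ whose value in this infimum is less than $R_*+1/2$. Let $\mathcal U$ be the support of $U$; it contains every $U_k$ almost surely. We have $F_*=F$ on $\mathcal U$, and so $F_*'=f$ almost everywhere on $\mathcal U$. Thus $F_*$ and $F$ give the same $p_j$, $s$, $s_\varphi$ and $\rho_*$.

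**Lemma 4.2.** *Let $\|\theta\|=1$, $H_t=F_*+t\varphi\circ F_*$ and $\ell=\theta^\top s+s_\varphi$. For some $C$ and all small $t>0$, we have $H_t\in\mathcal H$,*

$$L(H_t)\le(1+Ct)L(F_*),\qquad M(W;\beta,H_t)\le(1+Ct)M(W;\beta,F_*).$$

*Moreover, as $t\to0$,*

$$E\big\|t^{-1}\{\sqrt{p(\beta+t\theta,H_t)}-\sqrt p\}-\tfrac12\ell\sqrt p\big\|^2\to0. \tag{4.1}$$

For a real function $\psi(X)=\psi_J(W)$, write $\psi(W,e)=\psi_j(W)$ when $U_j<e\le U_{j+1}$. Put $|\psi|_A^2=\int_{-A-1}^{A+1}\psi(W,e)^2de$. Let $\Psi$ be the class of $\psi$ with two properties:

- (a) $E(\psi|W)=0$, and $E\psi(W,e)=0$ for Lebesgue almost every $e$.
- (b) For some $A<\infty$, $\psi(W,\cdot)$ is constant on $(-\infty,-A]$ and on $(A,\infty)$, and $E|\psi|_A^2<\infty$.

We identify $\psi$ with the array $\psi_j(W_i)$.

**Lemma 4.3.** *Each coordinate of $\rho_*$ belongs to the closure of $\Psi$ in $L_2(P)$.*

**Lemma 4.4.** *Let $\psi\in\Psi$, $R<\infty$ and $x_n\to0$. Uniformly over $(b,b_0,H)$ with $\|b-\beta\|\le x_n$, $\operatorname{dist}(b_0,H)\le x_n$ and $L(H)+M_N(b_0,H)\le R$,*

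$$V(\psi;b,H)=E\psi^2+o_P(1),$$

$$B(\psi;b,H)=E(\psi s)^\top(b-\beta)+o_P(1)\{\|b-\beta\|+\|b_0-\beta\|+n^{-1/2}\}.$$

### 4.2. Asymptotic linearity and regularity

**Step 1. Nonsingularity.** For $\theta\ne0$, let

$$w=\arctan(\theta^\top Z)-E[\arctan(\theta^\top Z)|U],\qquad \zeta=w\{\delta^*-F(U)\}.$$

Then $E\zeta s_\varphi=E\{w\varphi(F(U))\}=0$ for every $\varphi$. By (C1), $E\zeta\theta^\top s=-E\{f(U)w\theta^\top Z\}<0$. Hence $\theta^\top s\notin\mathcal T$, and $I_*$ is positive definite. Put $\sigma_*^2=\operatorname{tr}I_*^{-1}$, $\hat\sigma=\sigma(\hat\psi)$ and $\hat\tau=\tau(\hat\psi)$.

**Step 2. The value of (2.3).** By Theorem 2.1 and Lemmas 3.1 and 4.1, with probability tending to one $\Theta$ lies in the range of Lemma 4.4, for $R=R_*+2$ and some deterministic $x_n\to0$.

Take $\psi\in\Psi^d$ close to $\rho_*$ in $L_2(P)$, so that $\Lambda=E\psi s^\top$ is close to $I_*$. By Lemma 4.4 and Theorem 2.1, the array $\Lambda^{-1}\psi+\beta-\tilde\beta$ has $\tau=o_P(1)$ and $\sigma^2=E\|\Lambda^{-1}\psi\|^2+o_P(1)$. Thus (2.3) is feasible with probability tending to one. Since $\psi$ can be arbitrarily close to $\rho_*$,

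$$\hat\sigma^2\le(1-3\hat\tau)\sigma_*^2+o_P(1). \tag{4.2}$$

**Step 3. Correlation with the efficient score.** Take $t=n^{-1/3}$ in Lemma 4.2 and write $p^t=p(\beta+t\theta,H_t)$. We have $\tilde D(\beta,H_t)\le\tilde D(\beta,F)+O(t)$. By Lemmas 4.1 and 4.2, both $(\beta,\beta,F_*)$ and $(\beta+t\theta,\beta,H_t)$ belong to $\Theta$ with probability tending to one. Subtracting their bias bounds, and using $n^{-1/2}=o(t)$, gives

$$\Big\|\frac1{Nt}\sum_{i,j}\hat\psi_{ij}(p^t_{ij}-p_{ij})-\theta\Big\|\le\hat\tau+o_P(1). \tag{4.3}$$

Factor $p^t-p=(\sqrt{p^t}+\sqrt p)(\sqrt{p^t}-\sqrt p)$. The second moments of $\hat\psi$ under both arrays of probabilities are at most $\hat\sigma^2=O_P(1)$. By (4.1) and the Cauchy–Schwarz inequality, the average in (4.3) equals

$$\frac1N\sum_{i,j}\hat\psi_{ij}\ell_{ij}p_{ij}+\frac1{2N}\sum_{i,j}\hat\psi_{ij}\Big(\sqrt{p^t_{ij}}-\sqrt{p_{ij}}\Big)\ell_{ij}\sqrt{p_{ij}}+o_P(1).$$

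In the second term, the part with $|\ell_{ij}|\le C$ is $C\hat\sigma O_P(t)$. The remaining part is at most $\hat\sigma\{E\ell^2I(|\ell|>C)+o_P(1)\}^{1/2}$. So the second term is $o_P(1)$.

Let $G=N^{-1}\sum_{i,j}\hat\psi_{ij}\rho_*(W_i,j)^\top p_{ij}$, which is $O_P(1)$. We can choose $\varphi$ so that $\ell$ is arbitrarily close to $\theta^\top\rho_*$. Hence $\|G\theta-\theta\|\le\hat\tau+o_P(1)$ for each unit $\theta$. Finite nets of the sphere give $\|G-\mathrm{Id}\|_{\rm op}\le\hat\tau+o_P(1)$, and so

$$\operatorname{tr}(GI_*^{-1})\ge(1-\hat\tau)\sigma_*^2-o_P(1).$$

**Step 4. Proof of (i).** By Step 3 and (4.2),

$$0\le\frac1N\sum_{i,j}\|\hat\psi_{ij}-I_*^{-1}\rho_*(W_i,j)\|^2p_{ij}\le\hat\sigma^2-2(1-\hat\tau)\sigma_*^2+\sigma_*^2+o_P(1)\le-\hat\tau\sigma_*^2+o_P(1).$$

Thus both $\hat\tau$ and this mean square are $o_P(1)$.

Condition on the pilot and on $W_1,\dots,W_N$, which together determine $\hat\psi$. The difference

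$$\tilde\beta+\frac1N\sum_i\hat\psi_{iJ_i}-\beta-\frac1N\sum_iI_*^{-1}\rho_*(X_i)$$

has conditional variance $o_P(1/n)$. Since $E(\rho_*|W)=0$, its conditional mean has norm at most $\hat\tau(2\|\tilde\beta-\beta\|+n^{-1/2})=o_P(n^{-1/2})$. Averaging over the two halves proves (2.4).

**Step 5. Proof of (ii).** Let $E_n$ denote expectation under $(b_n,F_n)$. Contiguity forces the law of one observation to converge in total variation, since otherwise a counting test would separate the samples along a subsequence. As $L(F_n)$ is bounded, $\operatorname{dist}(b_n,F_n)\to0$. Also $M_N(b_n,F_n)=O_P(1)$ by Markov's inequality.

Lemma 4.4 involves only the design. Applied with $N=n$, it gives, for $\psi\in\Psi^d$,

$$n^{-1/2}\sum_iE_n(\psi|W_i)=E(\psi s^\top)\sqrt n(b_n-\beta)+o_P(1).$$

By (4.4) below, applied to $\psi I\{\|\psi\|>C\}$, the variables $\psi-E_n(\psi|W)$ are uniformly square integrable under $E_n$. By (4.5) below, their covariance tends to $E\psi\psi^\top$. Their normalized sum therefore converges to $N(0,E\psi\psi^\top)$.

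By contiguity, the expansion in (2.4) remains valid under $(b_n,F_n)$. Likewise, $n^{-1/2}\sum_i(\rho_*-\psi)(X_i)$ tends to zero in probability under $(b_n,F_n)$ when $n\to\infty$ and then $\psi\to\rho_*$ in $L_2(P)$. This proves (2.5). □

### 4.3. Proofs of the lemmas

**Proof of Lemma 4.1.** If $H(U)=F(U)$ almost surely, then $\tilde D(\beta,H)=\tilde D(\beta,F)=O_P(n^{-1/2})$. So $(\beta,H)\in\mathcal A$ with probability tending to one, and the law of large numbers gives $\hat R\le1+R_*+o_P(1)$.

For the converse, enumerate the nonzero rational vectors. Define $M^{(k)}$ by restricting $b-b_0$ in the definition of $M$ to the first $k$ of them and truncating at $k$. Then $M^{(k)}$ is bounded, is continuous in $(b_0,H)$, and increases to $M$. For $x>0$, the compact sets

$$\big\{(b_0,H):\operatorname{dist}(b_0,H)\le1/k,\ L(H)+\{EM^{(k)}(W;b_0,H)^2\}^{1/2}\le R_*-x\big\}$$

decrease in $k$ and have empty intersection. So one of them is empty; fix that $k$.

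By Lemma 3.1, with probability tending to one, every element of $\mathcal A$ with $L(H)\le R_*$ satisfies the first inequality and hence violates the second. The uniform law of large numbers for $(M^{(k)})^2$ gives $\inf_{\mathcal A}(L+M_N)\ge R_*-2x$ with probability tending to one. □

**Proof of Lemma 4.2.** The claims that $H_t\in\mathcal H$ and $L(H_t)\le(1+Ct)L(F_*)$ are immediate. We have

$$p_j(b,H_t)=p_j(b,F_*)\{1+t\bar\varphi_j(b)\},$$

where $\bar\varphi_j(b)$ is the average of $\varphi'$ between $F_*(T_j-b^\top Z)$ and $F_*(T_{j+1}-b^\top Z)$. Total variation is bounded by Hellinger distance, so

$$|\bar\varphi_j(b)-\bar\varphi_j(\beta)|\le\|\varphi''\|_\infty\max_k|F_*(T_k-b^\top Z)-F_*(U_k)|\le\|\varphi''\|_\infty\|\sqrt{p(b,F_*)}-\sqrt p\|.$$

This gives the bound on $M$. It also bounds the norm of the difference quotient in (4.1) by $C\{1+M(W;\beta,F_*)\}$.

Almost surely, $F_*$ is differentiable at every $U_k$, and no $U_k$ is an endpoint of a maximal interval on which $F_*$ is constant. If $p_j>0$, the $j$th coordinate in (4.1) tends to zero by differentiation. If $p_j=0$, then $p_j(\beta+t\theta,H_t)=0$ for small $t$. Since $K$ is finite, dominated convergence proves (4.1). □

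**Proof of Lemma 4.3.** If $K\equiv1$, write (2.2) as $w\{\delta_1-F(U)\}$, where $E(w|U)=0$. Truncate $w$ to $w_m=wI\{\|w\|\le m,|U|\le m\}$. Then $\{w_m-E(w_m|U)\}\{\delta_1-F(U)\}$ belongs to $\Psi^d$ and converges to $\rho_*$.

Now assume the second alternative of (C3). Put $x_k=F(U_k)$ and $\mathcal L=\{\psi\in L_2(P):E(\psi|W)=0\}$. For $0<\gamma<1/4$, let $\Pi_\gamma$ be conditional expectation given $W$ and those $\delta_k$ with $x_k\in[\gamma,1-\gamma]$. The spaces $\mathcal N_\gamma=\Pi_\gamma\mathcal L\cap\mathcal T^\perp$ increase as $\gamma$ decreases.

We first check that $\mathcal N_\gamma\subset\Psi$. Each $\psi\in\mathcal N_\gamma$ has a version that is constant in $e$ below $F^{-1}(\gamma)$ and above $F^{-1}(1-\gamma)$. Each tail has probability $\gamma$, and $f$ is bounded below between them. This gives (b). Orthogonality to $\mathcal T$ gives $E(\psi|\varepsilon)=0$, and the same two facts then give (a).

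Since the coordinates of $\rho_*$ lie in $\mathcal L\cap\mathcal T^\perp$, it remains to show that any $\psi\in\mathcal L$ orthogonal to every $\mathcal N_\gamma$ belongs to $\mathcal T$.

Let $\chi$ be zero outside $(\gamma,1-\gamma)$, one on $[2\gamma,1-2\gamma]$, and linear in between. For $\psi\in\mathcal L$, put $S_\psi(x)=E[\psi I\{F(\varepsilon)\le x\}|W]$ and

$$G_\gamma\psi=E[(\chi S_\psi)'(F(\varepsilon))\mid X]=\frac{(\chi S_\psi)(x_{J+1})-(\chi S_\psi)(x_J)}{p_J}.$$

We have $S_\psi(0)=S_\psi(1)=0$ and $S_\psi'(F(\varepsilon))=\psi$. Also $S_\psi(x)^2\le2\gamma\int_0^{2\gamma}(S_\psi')^2$ for $x\le2\gamma$, and similarly near 1. Therefore

$$\|G_\gamma\psi-\psi\|_{L_2}\le(1+\sqrt2)\,\big\|\psi I\{F(\varepsilon)\notin[2\gamma,1-2\gamma]\}\big\|_{L_2}.$$

So $G_\gamma$ is a bounded operator, and $G_\gamma\psi\to\psi$ as $\gamma\to0$.

Because $S_\psi(x_k)=E(\psi\delta_k|W)$, we have $G_\gamma=G_\gamma\Pi_\gamma$. Moreover, $G_\gamma s_\varphi=E[(\chi\varphi)'(F(\varepsilon))|X]\in\mathcal T$. The orthogonal complement of $\mathcal N_\gamma$ in $\Pi_\gamma\mathcal L$ is the closure of $\Pi_\gamma\mathcal T$. If $\psi\perp\mathcal N_\gamma$, then $\Pi_\gamma\psi$ lies in that closure, and hence $G_\gamma\psi\in\mathcal T$. Letting $\gamma\to0$ gives $\psi\in\mathcal T$. □

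**Proof of Lemma 4.4.** Assume $R\ge1\vee L(F)$. For any $r$ satisfying (b) with the constant $A$ of $\psi$, any $b$, and any $H$ with $L(H)\le R$,

$$\sum_jr_j^2p_j(b,H)\le R|r|_A^2. \tag{4.4}$$

Let $\mathcal H_n=\{H:L(H)\le R,\ E|H(U)-F(U)|\le x_n\}$. By equicontinuity, $\sup_{\mathcal H_n}|H(u)-F(u)|\to0$ for every $u\in\mathcal U$. Thus, for almost every $W$, $p(b,H)\to p$ uniformly over $H\in\mathcal H_n$ and $\|b-\beta\|\le x_n$. With suprema over this range, (4.4) and dominated convergence give

$$E\sup\Big|\sum_j\psi_j^2\{p_j(b,H)-p_j\}\Big|\to0,\qquad E\sup\Big\{\sum_j\psi_jp_j(b,H)\Big\}^2\to0. \tag{4.5}$$

The first limit proves the claim for $V$. We prove the claim for $B$ in three parts.

*The bias at $b=\beta$.* Work in $L_2[-A-1,A+1]$. Let $h_H$ equal $H'$ on $(-A,A]$, $H(-A)$ to the left of this interval, and $1-H(A)$ to the right. Then $\|h_H\|^2\le R$ and

$$B(\psi;\beta,H)=\langle\bar\psi,h_H\rangle,\qquad\bar\psi=N^{-1}\sum_i\psi(W_i,\cdot).$$

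By (a) and (b), the summands of $\bar\psi$ are centered and square integrable. Let $(\lambda_l,e_l)$ be the eigenpairs of their covariance operator with $\lambda_l>0$, so that $\sum\lambda_l<\infty$. By (4.5),

$$\lambda_l\langle e_l,h_H\rangle^2\le E\langle\psi(W,\cdot),h_H\rangle^2\to0$$

uniformly on $\mathcal H_n$. Consequently

$$NE\sup_{\mathcal H_n}\langle\bar\psi,h_H\rangle^2\le2\Big(\sum_{l\le k}\lambda_l\Big)\sup_{\mathcal H_n}\sum_{l\le k}\langle e_l,h_H\rangle^2+2R\sum_{l>k}\lambda_l.$$

Letting $n\to\infty$ and then $k\to\infty$ shows that $B(\psi;\beta,H)=o_P(n^{-1/2})$ uniformly.

*Reduction of the increment to bounded functions.* Let $\psi^\circ=\psi I\{K\le m,\|Z\|\le m,\max_j|\psi_j|\le m\}$ and $r=\psi-\psi^\circ$. By (4.4), the Cauchy–Schwarz inequality and $M_N(b_0,H)\le R$,

$$|B(r;b,H)-B(r;\beta,H)|\le2R^{3/2}\{\|b-b_0\|+\|b_0-\beta\|\}\Big(\frac1N\sum_i|r(W_i,\cdot)|_A^2\Big)^{1/2}.$$

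Both $E|r|_A^2$ and $E(rs)$ tend to zero as $m\to\infty$. It therefore suffices to expand $B(\psi^\circ;b,H)-B(\psi^\circ;\beta,H)$ for fixed $m$.

*The bounded part.* Put $\eta=b-\beta$ and $w_k=\psi^\circ_{k-1}-\psi^\circ_k$. By summation by parts, this increment is the sample mean of

$$\sum_{k\le K}w_k\{H(U_k-\eta^\top Z)-H(U_k)\}=\int\sum_{k\le K}w_k\big[I\{U_k-\eta^\top Z\ge e\}-I\{U_k\ge e\}\big]H'(e)\,de.$$

The sum under the integral has at most $m$ nonzero terms, each a bounded multiple of a difference of half-space indicators. Indexed by $(e,\eta)$, these sums form a Donsker class [van der Vaart and Wellner (1996)]. Their $L_2$ norms tend to zero as $\eta\to0$, uniformly in $e$, because the $U_k$ have continuous laws. Since $\int H'\le1$, asymptotic equicontinuity shows that the sample mean differs from its expectation by $o_P(n^{-1/2})$, uniformly.

Let $q(u,z)=E(Kw_\kappa|U=u,Z=z)g(u|z)$ and $\bar q(u)=E\{Zq(u,Z)\}$. By continuity of translation in $L_1$, the expectation is

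$$-\int_0^1E\Big[\eta^\top Z\int q(u+v\eta^\top Z,Z)H'(u)\,du\Big]dv=-\eta^\top\int\bar qH'+o(\|\eta\|),$$

uniformly over $L(H)\le R$.

Any sequence $H_n\in\mathcal H_n$ has a subsequence that converges locally uniformly, with derivatives converging weak-star in $L_\infty$. The limit equals $F$ on $\mathcal U$, so its derivative equals $f$ almost everywhere on $\mathcal U$. The function $\bar q$ is integrable and vanishes almost everywhere off $\mathcal U$. Hence $-\int\bar qH'\to-\int\bar qf=E(\psi^\circ s)$ uniformly on $\mathcal H_n$. □

## 5. Proof of Theorem 2.3

### 5.1. Attainment

Let $H\in\mathcal F_\alpha(C)$ and $\|b_0-\beta\|\le1/2$. A bounded cell of length $l\le2$ satisfies

$$p_j(b_0,H)\ge l/C,\qquad|p_j(b,H)-p_j(b_0,H)|\le Cl^\alpha\|b-b_0\|.$$

It contributes at most $C^3l^{2\alpha-1}$ to $M^2(W;b_0,H)$, and this is at most $2C^3$ if $\alpha\ge1/2$. If $K\equiv1$ there are no bounded cells. Each unbounded cell has probability at least $1/(2C)$ and contributes at most $2C^3$. Thus $M^2(W;b_0,H)\le2C^3(K+1)$.

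Condition (C3) can be arranged by changing $F$ outside $[-2,2]$ while keeping its density bounded. This changes neither the law of the data nor $I_*$. It preserves (C2), since shifts with $\|b-\beta\|>1$ contribute at most $\sqrt2$ to $M$. Part (i) now follows from Theorem 2.2.

### 5.2. The lower bound

We join two groups of subjects by chains of short cells that accumulate at zero. At $\beta$, these chains make it costly for a continuous perturbation of $F$ to treat the two groups differently. A small change in $\beta$ removes this cost on one section of a chain.

**Step 1. The design.** Let $\beta=0$. Let $f$ be a positive smooth density with bounded derivative, equal to $1/5$ on $[-2,2]$. Fix $0<\gamma\le1/2$ and $0<\lambda\le1/200$. Put $w_0=\lambda$ and, for $k\ge1$,

$$w_k=\lambda9^{-k},\qquad m_k=\lceil3^k/k^2\rceil,\qquad t_k=\frac{w_k}{2m_k},\qquad q_k=\frac{3\gamma}{\pi^2k^2}.$$

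An *edge* $(u,v;z)$ is the law of a subject with $Z=z$ and inspection times $u+u^2\xi$ and $v+v^2\xi'$, arranged in increasing order. Here $\xi,\xi'$ are independent and uniform on $(0,1)$. The design is the following mixture of edges.

- The two main edges $(-2\lambda,-\lambda;0)$ and $(\lambda,2\lambda;1)$ have probability $(1-\gamma)/2$ each.
- At level $k\ge1$, the left edge $(-w_{k-1},-w_k;0)$ has probability $q_k$.
- At level $k\ge1$, put $a_i=3w_k+2it_k$ and $c_i=6w_k-2it_k$. Each of the $2m_k+2$ edges of the path
$$w_k,\ a_0,\ c_0,\ a_1,\ c_1,\ \dots,\ c_{m_k-1},\ a_{m_k},\ w_{k-1}$$
has probability $q_k/(2m_k+2)$. The edges from $c_i$ to $a_{i+1}$ have $z=1$, and the others have $z=0$.

The probabilities sum to one. On every edge of level $k$, $w_k/2\le T_2-T_1\le9w_k$. Both values of $Z$ occur at each vertex $c_i$, so (C1) holds. Section 5.1 gives (C2), and (C3) is clear.

**Step 2. The information is bounded below.** For $\Phi=5\varphi\circ F$, direct calculation gives

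$$25E(s+s_\varphi)^2=E\Big[\frac{\{\Phi(T_1)-Z\}^2}{p_0}+\frac{5\{\Phi(T_2)-\Phi(T_1)\}^2}{T_2-T_1}+\frac{\{\Phi(T_2)-Z\}^2}{p_2}\Big]. \tag{5.1}$$

Let $\bar\Phi(u)=E\Phi(u+u^2\xi)$. By Jensen's inequality, (5.1) is at least

$$\tfrac14\bar\Phi(-\lambda)^2+\tfrac14\{1-\bar\Phi(\lambda)\}^2+\mathcal E,\qquad\mathcal E=\sum_{k\ge1}\ \sum_{e=(u,v;z)\text{ of level }k}\frac{P(e)}{9w_k}\{\bar\Phi(u)-\bar\Phi(v)\}^2.$$

Since $\Phi$ is continuous, $\bar\Phi(w_k)-\bar\Phi(-w_k)\to0$. Telescoping along the two chains and applying the Cauchy–Schwarz inequality gives

$$\{\bar\Phi(\lambda)-\bar\Phi(-\lambda)\}^2\le\mathcal E\sum_{k\ge1}\frac{9w_k\{1+(2m_k+2)^2\}}{q_k}\le\frac{C_0\lambda}{\gamma}\,\mathcal E,$$

with an absolute constant $C_0$. Choose $\lambda\le\gamma/C_0$. The three numbers $\bar\Phi(-\lambda)$, $\bar\Phi(\lambda)-\bar\Phi(-\lambda)$ and $1-\bar\Phi(\lambda)$ sum to one, so (5.1) is at least $1/12$. Hence, whatever the value of $\gamma$,

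$$I_*\ge1/300. \tag{5.2}$$

**Step 3. The alternatives.** Choose a smooth function $\Gamma$ with

$$\Gamma(u)=0\ \ (u\le2),\qquad\Gamma(u)=u-3\ \ (3\le u\le4),\qquad\Gamma(u)=6-u\ \ (5\le u\le6),\qquad\Gamma(u)=1\ \ (u\ge8).$$

Choose a smooth $\chi$ that is supported in $(-2,2)$ and equals one on $[-1,1]$. Put

$$\Phi_k(u)=\chi(u)\Gamma(u/w_k),\qquad H_k=F+t_k\Phi_k/5.$$

The function $H_k'-f$ has supremum norm $O(1/m_k)$ and Lipschitz constant $O(1/(m_kw_k))$. So $H_k$ is a distribution function for large $k$. The Hölder norm of order $\alpha$ of $H_k'-f$ is

$$O(m_k^{-1}w_k^{-\alpha})=O(k^23^{(2\alpha-1)k}),$$

which tends to zero for every $\alpha<1/2$.

At each inspection time $T$,

$$H_k(T-t_kZ)=F(T)+t_k\{\Phi_k(T-t_kZ)-Z\}/5.$$

The likelihood ratio of $(t_k,H_k)$ to $(0,F)$ for one observation is therefore $1+t_k\ell_k$. Here $\ell_k$ is $s+s_\varphi$ with $\Phi(T_l)$ replaced by $\Phi_k(T_l-t_kZ)$ for $l=1,2$.

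Consider the middle term of (5.1) for $\ell_k$. Off the path of level $k$, the two values of $\Phi_k$ are both zero or both one, so the term vanishes. On each edge $(u,v;z)$ of that path, $\Phi_k(u-t_kz)=\Phi_k(v-t_kz)$. The common value is

- $0$ on the first edge and $1$ on the last;
- $i/m_k$ on the edge from $a_i$ to $c_i$;
- $(2i+1)/(2m_k)$ on the edge from $c_i$ to $a_{i+1}$.

The random displacements are $O(w_k^2)$, so they change these values by $O(w_k)$. The middle term is thus $O(w_k)$.

For the outer terms, $p_0,p_2\ge1/5$, and $\Phi_k(T_l-t_kZ)\to I\{T_1>0\}$ boundedly. Hence, in $L_2(P)$,

$$\ell_k\to\ell_\infty=\frac{I\{T_1>0\}-Z}{5}\Big(\frac{I\{J=0\}}{p_0}-\frac{I\{J=2\}}{p_2}\Big).$$

This limit vanishes on the two main edges, so $0<I_\infty:=E\ell_\infty^2\le\gamma$.

**Step 4. Testing.** Let $n_k=\lceil1/(I_\infty t_k^2)\rceil$. Put $(b_n,F_n)=(t_k,H_k)$ when $n=n_k$ with $k$ large, and $(b_n,F_n)=(0,F)$ otherwise. Since $E\ell_k=0$ and $\ell_k\to\ell_\infty$ in $L_2(P)$, the log likelihood ratio of $n_k$ observations converges to $N(-1/2,1)$ under $(0,F)$. So $(b_n,F_n)$ is a local alternative.

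By the Neyman–Pearson lemma, the two error probabilities of any test have sum at least $2P\{N(0,1)>1/2\}-o(1)$, which eventually exceeds $0.6$. Apply this to the test that rejects when $|\check\beta_{n_k}|\ge t_k/2$. Under one of the two laws, the estimation error is at least $t_k/2$ with probability at least $0.3$. By (5.2),

$$\sqrt{n_kI_*}\,t_k/2\ge(1200\gamma)^{-1/2},$$

and this exceeds $x$ when $\gamma$ is small. □

## 6. Proof of Theorem 2.4

Positive definiteness of $I_*$ gives the last part of (C1), so Theorem 2.1 applies. Lemma 4.1 holds with $M$ replaced by zero; define $F_*$ accordingly.

The functions $\psi$ constructed in Lemma 4.3 for $K\equiv1$ are bounded and satisfy $E\psi s^\top=E\psi\rho_*^\top$. For them, $r=0$ in the proof of Lemma 4.4 once $m$ is large. That lemma therefore needs neither $M_N$ nor $s\in L_2(P)$.

Steps 2–4 of Section 4.2 now apply, provided that for each unit $\theta$ we find $H_t\in\mathcal H$ with

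$$L(H_t)\le\{1+o(1)\}L(F_*),\qquad\|H_t-F_*\|_\infty=O(t),$$

and with (4.1) valid for $\ell=\theta^\top\rho_*$.

Let $g(u)=Eg(u|Z)$ and $\mu(u)=E\{\theta^\top Zg(u|Z)\}/g(u)$, with $\mu=0$ where $g=0$. The function $\mu$ is bounded, and both $g$ and $g\mu$ are Hölder. Hence $g(u)|\mu(v)-\mu(u)|\le C|u-v|^\alpha$.

Let $\mu_t$ interpolate $\mu$ linearly on the grid $\sqrt t\,\mathbb Z$. It has Lipschitz constant $O(t^{-1/2})$, and $g|\mu_t-\mu|=O(t^{\alpha/2})$ uniformly. Put $H_t(u)=F_*(u+t\mu_t(u))$. The two displayed requirements hold, and

$$H_t(U-t\theta^\top Z)=F_*(U-ta_t(U,Z)),\qquad a_t(u,z)=\theta^\top z-\mu_t(u-t\theta^\top z).$$

Since $a_t(U,Z)\to\theta^\top Z-\mu(U)$ almost surely, the difference quotient in (4.1) converges almost surely to $\theta^\top\rho_*\sqrt p/2$. Convergence in $L_2$ follows if its mean square is at most $\theta^\top I_*\theta/4+o(1)$.

Let $\omega_t$ be $\arcsin\sqrt{F_*}$ clipped to $[t^2,\pi/2-t^2]$. A chord is no longer than its arc, so

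$$\|\sqrt{p(\beta+t\theta,H_t)}-\sqrt p\|\le|\omega_t(U-ta_t)-\omega_t(U)|+2t^2.$$

Also $(\omega_t')^2\le(F_*')^2/\{4F_*(1-F_*)\}$ and $\int(\omega_t')^2=O(\log(1/t))$. By the Cauchy–Schwarz inequality,

$$t^{-2}E\{\omega_t(U-ta_t)-\omega_t(U)\}^2\le\int_0^1E\int a_t(u,Z)^2\,\omega_t'(u-vta_t(u,Z))^2g(u|Z)\,du\,dv.$$

Substitute $y=u-vta_t(u,Z)$. The Jacobian is $1+O(\sqrt t)$, and uniformly

$$a_t(u,z)=\theta^\top z-\mu_t(y)+O(\sqrt t),\qquad g(u|z)=g(y|z)+O(t^\alpha).$$

The right side of the preceding inequality is therefore at most

$$\{1+o(1)\}\int\omega_t'(y)^2\big\{g(y)\operatorname{Var}(\theta^\top Z|U=y)+O(t^{\alpha/2})\big\}dy\le\tfrac14\theta^\top I_*\theta+o(1).\qquad\square$$
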